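# Sharp Thresholds for the Sizes of the Atoms of a Dirichlet Process with Nondiffuse Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the parameter of a Dirichlet process have a diffuse part of mass $\theta\ge0$ and atoms of masses $a_1\ge a_2\ge\cdots$. We study the law of the ranked sizes of the atoms of the process. Two such laws are always equivalent or singular, and we give an explicit criterion when at least one parameter has a diffuse part. In particular, the law is equivalent to a Poisson–Dirichlet law if and only if $\theta>0$ and $\sum ka_k<\infty$. For a parameter not carried by a finite set, an integral test decides whether the posterior law of the relative sizes of the unobserved atoms is equivalent to the prior law. When the test fails, these sizes determine the number of distinct observations. For $\theta=0$ and $a_k\propto\exp(-k^\beta)$, this happens exactly when $\beta\ge1/2$. We also list all pairs of parameters giving the same law.

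Keywords: Dirichlet process, Gamma process, Poisson–Dirichlet law, equivalence of measures, rigidity.

AMS classification. Primary: 60G57. Secondary: 60G30, 62F15.

## 1. Introduction

Rolin (1992) warns that conclusions about the atoms of $F\sim\mathcal Di(\alpha\mu)$ may fail when $\mu$ is not diffuse. Three properties in his paper are stated under that hypothesis: the formula for the expected number of atoms of each size (his Proposition 4.2), the identification of the ranked sizes with the weights of Ferguson's series (his (4.7)), and the fact that, a posteriori, $F$ conditioned on the unobserved points has the prior distribution (his (5.28)).

We determine how far each of these extends as a statement about the sizes of the atoms. The first survives in exactly one nondiffuse case, with a different constant (Section 3). The other two survive much further if equality of laws is weakened to equivalence, that is, if we only ask that the same almost sure statements hold. The second then holds exactly when $\mu$ has a diffuse part and its ranked atoms satisfy $\sum ka_k<\infty$ (Section 5). For $\mu$ not carried by a finite set, the third holds exactly when the integral (6.1) converges (Section 6). Beyond either threshold the laws are singular.

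## 2. The Sizes of the Atoms and the Gamma Process

Let $(S,\mathcal S)$ be a standard Borel space, $F\sim\mathcal Di(\alpha\mu)$ and $I=\{x:\mu(x)>0\}$.

**Definition 2.1.** *The type of $\alpha\mu$ is $\tau=(\theta;a_1,a_2,\dots)$, where $\theta=\alpha\mu(I^c)$ and $a_1\ge a_2\ge\cdots$ is the empty, finite or infinite list of the masses $\alpha\mu(x)$, $x\in I$. The type is degenerate if $\mu$ is a point mass.*

Thus $\alpha=\theta+\sum a_k$. Primes will refer to a second type $\tau'$. Our criteria involve the function
$$\lambda_\tau(s)=\theta+\sum_k a_ke^{-a_ks},\qquad s\ge0.\tag{2.1}$$

Let $R=(R_1\ge R_2\ge\cdots)$ be the ranked sizes of the atoms of $F$, completed by zeros if necessary. Its law depends only on $\tau$, as (2.2) will show, and is denoted $Q_\tau$. For $\tau=(\theta;\emptyset)$ it is the Poisson–Dirichlet law $\mathrm{PD}(\theta)$ of Kingman (1975). The series $F=\sum P_k\varepsilon_{V_k}$ of Ferguson (1973) is in fact valid for every $\mu$. However, the $V_k$ have ties when $\mu$ has atoms, so the $P_k$ are then no longer the $R_k$.

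The pattern of ties in an infinite sample from $F$ is generated from $R$ by a fixed Markov kernel, and it determines $R$ through its limiting frequencies. Our statements on equality, equivalence and singularity therefore apply to the laws of this pattern as well.

We use the following facts from Rolin (1992, Theorem 2.3 and Section 3). One may write $F=A/U$, where $A\sim\mathcal Ga(1,\alpha\mu)$ and $U=A(S)$ is a gamma variable of shape $\alpha$, independent of $F$. Put $\nu(dx)=x^{-1}e^{-x}dx$ on $(0,\infty)$. The sizes of the atoms of $A$ form the point process
$$N_\tau=N_0+\sum_k\varepsilon_{G_k}.\tag{2.2}$$
Here all terms are independent, $N_0$ is a Poisson process of mean $\theta\nu$, and $G_k$ has density $h_k(x)=x^{a_k}/\Gamma(a_k)$ with respect to $\nu$. The mean of $N_\tau$ is $u_\tau\nu$, where
$$u_\tau=\theta+\sum_kh_k.$$
Since $\int xu_\tau(x)\,\nu(dx)=\alpha$, we have $E[N_\tau(t,\infty)]\le\alpha/t$.

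**Lemma 2.2.** *$Q_\tau$ and $Q_{\tau'}$ are equivalent (resp. singular) if and only if the laws of $N_\tau$ and $N_{\tau'}$ are.*

**Proof:** $N_\tau$ and $(U,R)$ determine each other through maps not depending on $\tau$. The law of $(U,R)$ is the product of a gamma law and $Q_\tau$, and all gamma laws are equivalent. ∎

## 3. Types with the Same Frequency Spectrum

The frequency spectrum is the measure $\sigma_\tau(B)=E\,|\{k:R_k\in B\}|$ on $(0,1]$. It equals $\varepsilon_1$ if $\tau$ is degenerate. Otherwise
$$\sigma_\tau(dv)=\frac{(1-v)^{\alpha-1}}{v}\,D_\tau\Big(\frac v{1-v}\Big)dv,\qquad D_\tau(z)=\theta+\sum_k\frac{z^{a_k}}{\mathrm B(a_k,\alpha-a_k)},\tag{3.1}$$
where $\mathrm B$ is the beta function. Indeed, the $k$-th fixed atom has law $\mathrm{Be}(a_k,\alpha-a_k)$. For the other atoms, the independence of $U$ and $F$ gives, for $p\ge1$,
$$E\sum_{x\notin I}F(x)^p=\frac{\theta\,\Gamma(p)}{E[U^p]}=\theta\int_0^1v^{p-1}(1-v)^{\alpha-1}dv.$$

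**Theorem 3.1.** *Let $\tau\ne\tau'$ and $\alpha\le\alpha'$. Then $\sigma_\tau=\sigma_{\tau'}$ if and only if $Q_\tau=Q_{\tau'}$, and this happens exactly in the following cases:*

*(i) both types are degenerate;*

*(ii) $\tau=(\theta;\emptyset)$ and $\tau'=(\theta;1)$;*

*(iii) $\tau=(0;b,b,\dots,b)$ and $\tau'=(0;b+1,b,\dots,b)$, with the same finite number of atoms.*

**Proof:** Let $\tau_d$ be the random type of the posterior parameter $\alpha\mu+\sum_{i\le d}\varepsilon_{X_i}$ after $d$ observations. The prior is the mean of the posterior, so
$$Q_\tau=E[Q_{\tau_d}],\qquad\sigma_\tau=E[\sigma_{\tau_d}].\tag{3.2}$$
In cases (ii) and (iii), $\tau_1=\tau'$ a.s., so $Q_\tau=Q_{\tau'}$. Case (i) is trivial, and equal laws have equal spectra.

Conversely, let $\sigma_\tau=\sigma_{\tau'}$. By (3.1), either (i) holds or neither type is degenerate. In the latter case, with $d=\alpha'-\alpha$,
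$$D_{\tau'}(z)=(1+z)^dD_\tau(z),\qquad z>0.$$
The coefficients of $D_\tau$ are summable, so $D_\tau(e^w)$ is the Laplace transform of a nonzero finite measure on $[0,\alpha]$, and is entire in $w$. The meromorphic function $D_{\tau'}(e^w)/D_\tau(e^w)$ has logarithmic derivative $de^w/(1+e^w)$, whose residue at $i\pi$ is $d$. Hence $d$ is an integer. If $d=0$, uniqueness of Laplace transforms gives $\tau=\tau'$. So $d\ge1$.

The types $\tau_d$ and $\tau'$ have the same total mass. Thus (3.1) and (3.2) give $D_{\tau'}=E[D_{\tau_d}]$. By uniqueness again, $\theta'=\theta$ and
$$m_{\tau'}(y)=E[m_{\tau_d}(y)]\qquad\forall\,y>0,\tag{3.3}$$
where $m_\tau(y)$ is the number of atoms of mass $y$ in $\tau$.

Let $b=a_1$, with $b=0$ if $\tau$ has no atoms. Then $m_{\tau_d}(b+d)$ is the indicator of the event
$$\{X_1=\dots=X_d,\ \alpha\mu(X_1)=b\}.$$
The probability of this event is positive and, by (3.3), an integer. It therefore equals one. If $d\ge2$, then $X_1=X_2$ a.s., which is impossible for a nondegenerate type. So $d=1$ and $\alpha\mu(X_1)=b$ a.s. This means that $\tau$ is as in (ii) or (iii). Then $\tau_1$ is not random, and (3.3) gives $\tau'=\tau_1$. ∎

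Consequently, Rolin's formula (4.5) for $B=S$, even with an arbitrary constant in place of $\alpha$, holds for a nondiffuse $\mu$ only when $\alpha\mu$ is a nonzero diffuse measure plus one unit mass. The constant is then $\alpha-1$.

The identities (ii) and (iii) are familiar from size-biased sampling. The content of the theorem is that there are no others. Linear relations between Dirichlet densities whose parameters differ by integers also appear in the work of Nguyen and Gupta (2026) on finite mixtures.

## 4. Two Properties of Poisson Processes with Added Points

Call a point process $N=N_0+\sum_k\varepsilon_{G_k}$ on $(0,\infty)$ *regular* if:

- its terms are independent, and $E[N(t,\infty)]<\infty$ for all $t>0$;
- each $G_k$ has a strictly positive density $h_k$ with respect to $\nu$;
- $N_0$ is Poisson of mean $u_0\nu$, where either $u_0=0$, or $u_0$ is strictly positive and $\nu(u_0)=\infty$.

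The sum may be empty, finite or infinite. Every $N_\tau$ is regular.

**Lemma 4.1.** *The laws $P$ and $P'$ of two regular processes are equivalent or singular. In particular, so are any two laws $Q_\tau$ and $Q_{\tau'}$.*

**Proof:** Let $Z_t$ consist of the restriction of $N$ to $(0,t]$ and the number $N(t,\infty)$. Let $\kappa_t(Z_t,\cdot)$ be the law obtained by keeping this restriction and adding $N(t,\infty)$ independent points of density $e^{t-x}$ on $(t,\infty)$.

Condition on $Z_t$ and on the set $\{k:G_k>t\}$. The points above $t$ are then independent, with strictly positive densities. Hence, under both $P$ and $P'$, the conditional law given $Z_t$ is equivalent to $\kappa_t(Z_t,\cdot)$. The Lebesgue decomposition of the two laws of $Z_t$ therefore gives $H_t\in\sigma(Z_t)$ such that
$$P(H_t)=0,\qquad P'(\,\cdot\cap H_t^c)\ll P.$$
Put $H=\limsup_jH_{1/j}$. Then $P(H)=0$. Since $P'(H_1\setminus H_t)=0$ for every $t$, we also have $P'(H_1\setminus H)=0$.

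Moving finitely many points leaves $Z_t$ unchanged for small $t$, and so does not affect membership in $H$. Write the Poisson part of the second process, if present, as the image of the partial sums of i.i.d. exponential variables. A finite permutation of these variables moves finitely many points. By the Hewitt–Savage law, the conditional probability of $H$ given $(G'_k)$ is $0$ or $1$. It is a tail function of $(G'_k)$, so Kolmogorov's law gives $P'(H)\in\{0,1\}$.

If $P'(H)=1$, the laws are singular. Otherwise $P'(H_1)=0$ and $P'\ll P$. The same argument applies with $P$ and $P'$ exchanged. ∎

The next lemma replaces infinitely many single points by Poisson processes without changing the null sets.

**Lemma 4.2.** *Let $N$ be regular, with $u_0>0$ and*
$$\delta=\sum_k\nu(h_k^2/u_0)<\infty.$$
*Then its law $P$ is equivalent to the law $\Pi$ of the Poisson process with the same mean $\eta=u\nu$, where $u=u_0+\sum h_k$.*

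**Proof:** By Lemma 4.1 it suffices to prove $P\ll\Pi$. Suppose first that $\delta<1$. Scalar products are taken in the real space $L^2(\eta)$. Put $\phi_k=h_k/u$, so that $\sum\|\phi_k\|^2\le\delta$.

For a bounded real Borel function $f$ vanishing near $0$, define
$$e_f(N)=e^{-\eta(f)}\prod_{x\in N}(1+f(x)).$$
Direct computation gives
$$E_\Pi[e_fe_g]=e^{\langle f,g\rangle},\qquad E_P[e_f]=\lim_n\Psi_n(\langle\phi_1,f\rangle,\dots,\langle\phi_n,f\rangle),\tag{4.1}$$
where $\Psi_n(z)=\prod_{k\le n}(1+z_k)e^{-z_k}$. The product converges because $\sum|\langle\phi_k,f\rangle|\le\eta(|f|)$.

Let $W=(W_1+iW_2)/\sqrt2$, where $W_1,W_2$ are independent isonormal Gaussian processes on $L^2(\eta)$. Then
$$E\exp\Big[\sum_{k\le n}t_kW(\phi_k)+\overline{W(f)}\Big]=\exp\sum_{k\le n}t_k\langle\phi_k,f\rangle.$$
Apply $\prod_{k\le n}(1+\partial/\partial t_k)$ at $t_1=\dots=t_n=-1$. With $\xi_n=\Psi_n(W(\phi_1),\dots,W(\phi_n))$, we obtain
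$$E\big[\xi_ne^{\overline{W(f)}}\big]=\Psi_n(\langle\phi_1,f\rangle,\dots,\langle\phi_n,f\rangle).\tag{4.2}$$

For every complex $z$,
$$|(1+z)e^{-z}|^2=(1+2\operatorname{Re}z+|z|^2)e^{-2\operatorname{Re}z}\le e^{|z|^2}.$$
Each $|W(\phi_k)|^2/\|\phi_k\|^2$ is a standard exponential variable. Jensen's inequality, with weights proportional to $\|\phi_k\|^2$, therefore gives
$$E|\xi_n|^2\le E\exp\sum_{k\le n}|W(\phi_k)|^2\le\frac1{1-\delta}.\tag{4.3}$$

Let $\Phi=\sum_jc_je_{f_j}$ be a finite real linear combination. We have
$$E\Big|\sum_jc_je^{\overline{W(f_j)}}\Big|^2=\sum_{j,l}c_jc_le^{\langle f_j,f_l\rangle}=E_\Pi[\Phi^2].$$
So (4.1)–(4.3) and the Cauchy–Schwarz inequality yield
$$|E_P[\Phi]|^2\le(1-\delta)^{-1}E_\Pi[\Phi^2].$$
By the Riesz theorem there is $L\in L^2(\Pi)$ with $E_P[e_f]=E_\Pi[Le_f]$ for all such $f$. Taking $f=e^{-g}-1$ shows that $P$ and the finite signed measure $L\Pi$ have the same Laplace functional. Hence $P=L\Pi$.

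In general, choose $j$ with $\sum_{k>j}\nu(h_k^2/u_0)<1$. By the first case, $P$ is absolutely continuous with respect to the law of $\widetilde N+\sum_{k\le j}\varepsilon_{G_k}$, where $\widetilde N$ is an independent Poisson process of mean $(u_0+\sum_{k>j}h_k)\nu$. Now $\Pi$ is the law of $\widetilde N$ plus $j$ independent Poisson processes of means $h_1\nu,\dots,h_j\nu$. Conditioning each of these to have exactly one point, an event of probability $e^{-j}$, gives the preceding law. Hence $P\ll\Pi$. ∎

Complex Gaussian integrals were used by Han and Niles-Weed (2024) to bound the likelihood ratio of finitely many unlabelled independent points against an i.i.d. sample. The proof above adapts that idea to an infinite Poisson background.

## 5. Comparison with the Poisson–Dirichlet Law

We use the following known criterion (Brown (1971), Takahashi (1990)). Two Poisson processes with $\sigma$-finite means $u\nu$ and $u'\nu$, where $u,u'>0$, have equivalent laws if
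$$\int(\sqrt u-\sqrt{u'})^2d\nu<\infty,\tag{5.1}$$
and singular laws otherwise.

**Theorem 5.1.** *Suppose that $\theta>0$ or $\theta'>0$. Then $Q_\tau$ and $Q_{\tau'}$ are equivalent if*
$$\int_0^\infty[\lambda_\tau(s)-\lambda_{\tau'}(s)]^2ds<\infty,\tag{5.2}$$
*and singular otherwise.*

**Proof:** By Lemma 2.2 we may consider $N_\tau$ and $N_{\tau'}$. Dominated convergence gives $u_\tau(x)\to\theta$ as $x\to0$. The variance of $N_\tau(t,\infty)$ is at most its mean, so
$$N_\tau(t,\infty)/\ln(1/t)\to\theta\quad\text{in probability as }t\to0.$$
If $\theta\ne\theta'$, the laws are therefore singular. In that case (5.2) fails, since its integrand tends to $(\theta-\theta')^2$.

Let $\theta=\theta'>0$. Since $\nu(h_k^2)=\Gamma(2a_k)/\Gamma(a_k)^2=O(a_k)$, Lemma 4.2 applies to both processes. It remains to compare (5.2) with (5.1) for $u_\tau$ and $u_{\tau'}$.

The interval $(1,\infty)$ contributes a finite amount to (5.1). On $(0,1]$ both functions are bounded and at least $\theta$. With $x=e^{-s}$, condition (5.1) thus becomes
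$$\int_0^\infty[u_\tau(e^{-s})-u_{\tau'}(e^{-s})]^2ds<\infty.$$
Finally, $|1/\Gamma(a)-a|\le Ca^2$ for $0<a\le\alpha$. Hence the norm of $u_\tau(e^{-s})-\lambda_\tau(s)$ in $L^2(0,\infty)$ is at most $C\sum a_k^{3/2}<\infty$. The same holds for $\tau'$, so the two conditions coincide. ∎

**Corollary 5.2.** *Let $\tau$ be any type and $\theta'>0$. Then $Q_\tau$ is equivalent to $\mathrm{PD}(\theta')$ if*
$$\theta=\theta'\qquad\text{and}\qquad\sum_kka_k<\infty,$$
*and singular with respect to it otherwise.*

**Proof:** For $\theta=\theta'$, the integral (5.2) equals $\sum_{k,l}a_ka_l/(a_k+a_l)$. Each term lies between $\frac12\min(a_k,a_l)$ and $\min(a_k,a_l)$, and
$$\sum_{k,l}\min(a_k,a_l)=\sum_k(2k-1)a_k.\qquad∎$$

Under the condition of the corollary, every almost sure theorem on the Poisson–Dirichlet sequence holds for $R$, with $\theta$ in place of $\alpha$. Moreover, no test based on the ties in a growing sample can consistently distinguish $\tau$ from $(\theta;\emptyset)$.

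**Example 5.3.** Fix $\theta>0$ and let $a_k=ck^{-\gamma}$, with $c>0$ and $\gamma>1$. The summand in (2.1) is unimodal in $k$ and at most $1/s$. Comparison with an integral gives
$$\lambda_\tau(s)=\theta+\gamma^{-1}\Gamma(1-1/\gamma)\,c^{1/\gamma}s^{1/\gamma-1}+O(1/s).\tag{5.3}$$
All the laws with $\gamma>2$ are equivalent to $\mathrm{PD}(\theta)$. Those with $1<\gamma\le2$ are singular with respect to $\mathrm{PD}(\theta)$, and pairwise singular as $(c,\gamma)$ varies.

For diffuse parameters, singularity for $\alpha\ne\alpha'$ goes back to Korwar and Hollander (1973). Samples from nondiffuse parameters have been studied by Canale, Lijoi, Nipoti and Prünster (2017) and Favaro, Feng and Jenkins (2018), and the growth of the number of distinct values by Bassetti and Ladelli (2020). We know of no earlier criterion for equivalence. The first-order growth of the number of atoms cannot supply one, since it depends only on $\theta$.

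## 6. The Unobserved Atoms A Posteriori

For a finite set $K$ of indices, let $\tau\setminus K$ be the type obtained by deleting the $a_k$, $k\in K$. We consider only sets $K$ that leave a positive total mass. Put
$$J(\tau)=\int_1^\infty\frac{ds}{s^2\lambda_\tau(s)}.\tag{6.1}$$

**Theorem 6.1.** *Let $\tau$ be any type.*

*(i) If $J(\tau)<\infty$, then $Q_{\tau\setminus K}$ is equivalent to $Q_\tau$ for every $K$.*

*(ii) If $J(\tau)=\infty$, there is a Borel function $\Delta$, depending only on $\tau$, such that for every $K$, $\Delta(R)=|K|$ almost surely under $Q_{\tau\setminus K}$.*

**Proof:** If $\theta>0$, then $J(\tau)<\infty$ and Theorem 5.1 gives (i). So assume $\theta=0$, and write $\lambda=\lambda_\tau$. The variable $Y_k=-\ln G_k$ has density $g_k(s)=\exp(-a_ks-e^{-s})/\Gamma(a_k)$. There is $c>0$, depending only on $\alpha$, such that
$$c\,a_ke^{-a_ks}\le g_k(s)\le2a_ke^{-a_ks},\qquad s>0.\tag{6.2}$$

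*Proof of (i).* The list $(a_k)$ is infinite, since otherwise $\lambda$ would decrease exponentially. So $a_k\to0$, each term of (2.1) is $o(\lambda(s))$, and deleting an atom keeps $J$ finite. By induction and Lemmas 2.2 and 4.1, it suffices to prove the following: if $J(\tau)<\infty$, adding to $\Xi=\sum\varepsilon_{Y_k}$ an independent point of strictly positive density gives a law that is not singular with respect to that of $\Xi$.

For $m\ge0$ let $T_m=(2^m,2^{m+1}]$, and let $v_m$ be the average of the uniform densities on $T_m$ and $T_{m+1}$. Put
$$w_{k,m}=c\,2^ma_k\exp(-2^{m+2}a_k),\qquad w_{k,-1}=0.$$
On $T_m$, by (6.2),
$$\sum_jw_{k,j}v_j=2^{-m-1}(w_{k,m}+w_{k,m-1})\le c\,a_k\exp(-2^{m+1}a_k)\le g_k.$$
We may therefore generate the $Y_k$ independently as follows. With probability $w_{k,m}$, assign $k$ to group $m$ and draw $Y_k$ from $v_m$. With the remaining probability, draw $Y_k$ from the normalized residual density.

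The size $n_m$ of group $m$ is a sum of independent Bernoulli variables, with mean $\bar n_m=c\,2^m\lambda(2^{m+2})$. Hence
$$E\frac1{n_m+1}=\int_0^1E[t^{n_m}]\,dt\le\int_0^1e^{-(1-t)\bar n_m}dt\le\frac1{\bar n_m}.\tag{6.3}$$
As $\lambda$ decreases, the part of (6.1) over $T_{m+2}$ is at least $c/(8\bar n_m)$. Thus $\sum1/\bar n_m<\infty$.

Condition on the assignments and on the residual points. Let $L_m$ be the number of points of group $m$ lying in $T_m$. The $L_m$ are independent and binomial $(n_m,\frac12)$. Given them, the grouped points in $T_m$ are
$$L_m+n_{m-1}-L_{m-1}\qquad(n_{-1}=L_{-1}=0)$$
independent uniform points. Now replace $L_m$ by $L_m+1$ for all $m\ge m_0$ in this description. The count in $T_{m_0}$ increases by one and every other count is unchanged. The resulting process has the law of $\Xi+\varepsilon_V$, where $V$ is independent and uniform on $T_{m_0}$.

To bound the effect of this replacement, let $p_l$ and $q_l$ be the binomial $(n,\frac12)$ and $(n+1,\frac12)$ probabilities. Then
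$$p_l+p_{l-1}=2q_l,\qquad p_l-p_{l-1}=2q_l\,\frac{n+1-2l}{n+1},$$
and therefore
$$1-\sum_l\sqrt{p_lp_{l-1}}\le\frac12\sum_l\frac{(p_l-p_{l-1})^2}{p_l+p_{l-1}}=\frac1{n+1}.$$
Hellinger affinities multiply over independent coordinates, and two laws of affinity $\rho$ are at total variation distance at most $\sqrt{2(1-\rho)}$. Averaging over the conditioning and using (6.3), we get
$$\sup_B|P[\Xi\in B]-P[\Xi+\varepsilon_V\in B]|\le\Big(2\sum_{m\ge m_0}\frac1{\bar n_m}\Big)^{1/2}.$$
This is less than one for large $m_0$, so these two laws are not singular. If $Y$ is independent of $\Xi$ with a strictly positive density, the law of $\Xi+\varepsilon_V$ is absolutely continuous with respect to that of $\Xi+\varepsilon_Y$. So the latter is not singular with respect to the law of $\Xi$ either.

*Proof of (ii).* We first show that, for bounded Lipschitz $\varphi$ and $a>0$,
$$\int_0^\infty[\varphi(s)-\varphi(1/a)]^2ae^{-as}ds\le4e^2\int_0^\infty s^2\varphi'(s)^2ae^{-as}ds.\tag{6.4}$$
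By scaling, take $a=1$. Put $\psi=\varphi-\varphi(1)$, and let $H(s)$ equal $1-e^{-s}$ on $(0,1)$ and $-e^{-s}$ on $(1,\infty)$. Integration by parts on both intervals gives
$$\int_0^\infty\psi^2e^{-s}ds=-2\int_0^\infty\psi\varphi'H\,ds.$$
Since $|H(s)|\le e\,se^{-s}$, the Cauchy–Schwarz inequality yields (6.4).

As $J(\tau)=\infty$, for each integer $j\ge1$ there is $b_j$ with $\int_j^{b_j}ds/(s^2\lambda(s))=j$. Let $\varphi_j$ be the continuous function equal to $1$ on $(-\infty,j]$ and to $0$ on $[b_j,\infty)$, with derivative $-1/(js^2\lambda(s))$ in between. Then
$$\int_0^\infty s^2\varphi_j'(s)^2\lambda(s)\,ds=1/j.$$
The sum $S_j=\sum_k\varphi_j(Y_k)$ has a finite mean $c_j$.

Bound the variance of its $k$-th term by $E[(\varphi_j(Y_k)-\varphi_j(1/a_k))^2]$. The event $\{Y_k\le0\}$ has probability at most $E[G_k]=a_k$, and contributes nothing if $a_k\ge1/j$. On $\{Y_k>0\}$ use (6.2) and (6.4). Summing over $k$,
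$$\operatorname{Var}(S_j)\le\sum_{k:\,a_k<1/j}a_k+\frac{8e^2}j\longrightarrow0.$$
Along a deterministic subsequence, $S_j-c_j\to0$ a.s. Since $\varphi_j(Y_k)\to1$ for each $k$, along the same subsequence
$$c_j-\sum_{k\notin K}\varphi_j(Y_k)\to|K|\quad\text{a.s.}$$

For a sequence $x=(x_i)$, let $\Delta_0(x)$ be the positive part of the upper limit of $c_j-\sum_{x_i>0}\varphi_j(-\ln x_i)$ along this subsequence. Under the type $\tau\setminus K$, we have shown that $\Delta_0(UR)=|K|$ a.s. The variable $U$ is independent of $R$ and has a strictly positive density. By Fubini's theorem,
$$\Delta(r)=\int_0^\infty\Delta_0(ur)e^{-u}du$$
has the required property. ∎

Now let $X_1,\dots,X_n$ be a sample from $F$, with $M_n$ distinct values. Let $R^{(n)}$ be the ranked sizes of the atoms of $F$ conditioned on $S\setminus\{X_1,\dots,X_n\}$.

**Corollary 6.2.** *Suppose that $\mu$ is not carried by a finite set.*

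*(i) If $J(\tau)<\infty$, the posterior law of $R^{(n)}$ is almost surely equivalent to the prior law of $R$.*

*(ii) If $J(\tau)=\infty$, then $M_n=\Delta(R^{(n)})$ almost surely for all $n$. For $n\ge1$, the posterior law of $R^{(n)}$ is almost surely singular with respect to the prior law of $R$.*

**Proof:** A posteriori, $F\sim\mathcal Di(\alpha\mu+\sum\varepsilon_{X_i})$. Conditioning a Dirichlet process on a set of positive parameter mass restricts its parameter to that set (Rolin (1992), Corollary 5.4). So $R^{(n)}$ has posterior law $Q_{\tau\setminus K}$, where $K$ indexes the observed atoms of $\mu$. In case (ii), $\theta=0$ and hence $|K|=M_n$. Apply Theorem 6.1. ∎

For diffuse $\mu$, Rolin's (5.28) says that $R^{(n)}$ is independent of the sample. In case (ii), by contrast, $R^{(n)}$ determines $M_n$, although neither the locations of the unobserved atoms nor their total mass is given.

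**Example 6.3.** Let $\theta=0$ and $a_k=c\exp(-k^\beta)$, with $c,\beta>0$. Then
$$s\lambda_\tau(s)=\sum_k\omega(\ln(cs)-k^\beta),\qquad\omega(y)=\exp(y-e^y).$$
The function $\omega$ is positive, continuous and $O(e^{-|y|})$. For $\beta\le1$, the number of $k$ with $j\le k^\beta<j+1$ is of exact order $j^{1/\beta-1}$, so $s\lambda_\tau(s)$ is of exact order $(\ln s)^{1/\beta-1}$. For $\beta>1$, that number is bounded, and so is $s\lambda_\tau(s)$. Hence
$$J(\tau)<\infty\iff\beta<\tfrac12.$$
A geometric $\mu$ thus falls under case (ii). So does a Poisson $\mu$, for which $s\lambda_\tau(s)$ is again bounded. The power laws $a_k=ck^{-\gamma}$ fall under case (i), because (5.3) also holds for $\theta=0$.

The example shows that the diffuse part cannot be dropped from Theorem 5.1: a geometric type and the same type with one atom deleted satisfy (5.2), yet their laws are singular. For two purely atomic types differing in infinitely many atoms, we have proved the dichotomy of Lemma 4.1 but no criterion.

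Theorem 6.1 is an analogue of the results on deletion tolerance of perturbed lattices by Holroyd and Soo (2013) and Peres and Sly (2014). Counting missing points through linear statistics of small variance is the method of those papers and of Ghosh and Peres (2017). Hiding one point by an infinite chain of displacements is an idea of Peres and Sly. The binomial groups used here make the two arguments meet at the same integral for every summable sequence $(a_k)$.
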